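# A Critical Actuator Asymmetry for Sampled-Data Consensus Under Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha and Kumar keep the inputs of a consensus network inside asymmetric limits by inverting a smooth actuator model. Their guarantees require an interiority condition on the initial state. This paper examines how far that condition can be removed when the commands are sampled and held, without clipping. As the sampling period $h$ tends to zero, each agent acquires a hidden windup state, whose dynamics we derive. Three consequences follow. First, on every connected undirected graph and for arbitrary limits, tracking gains in an explicit window and a small coupling gain give consensus from every compact set once $h$ is small. The gains do not depend on the set, which is impossible for the same law in continuous time. Second, lower gains can destroy consensus. Consider motions along a Laplacian eigenvector, with limits proportional to it and otherwise identical agents. Consensus then holds for all gains with sum below the actuator leak rate if and only if the ratio of the two limits is at most $a_c\approx2.499$. For rational ratios above $2.537$ and small gains, most large initial disagreements of one sign produce a permanent oscillation with geometrically growing commands. Third, when its tracking and pinning gains sum to less than the leak rate, the barrier-based law can drive identical agents from rest through the wall of a fixed corridor for every small $h$.

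## I. Introduction

Consensus protocols run on digital hardware and act through actuators of limited range, and this range is often larger in one direction than in the other. For static saturation, global consensus is available in discrete time and under event triggering [2], [3]. Shifted and one-sided nonlinearities have also been treated [4]. A standard way to enlarge the region of attraction under saturation is to lower the gains [5].

Sinha and Kumar [1] take a different route, based on the actuator model of [6]. The command is multiplied by a factor that vanishes at the two input limits, and the controller divides by this factor. They prove consensus and, with a barrier coordinate, safe synchronization. Both theorems assume an interiority condition that keeps the inputs away from the limits. They note that this condition is conservative. In continuous time some such condition is unavoidable, because a large initial disagreement drives the input to a limit in finite time and the control law ceases to be defined.

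A held command can never drive the actuator to a limit. The sampled consensus loop is therefore well defined from every initial state, and one may ask whether it needs an interiority condition at all. Emulation theorems such as [7] transfer stability from a continuous-time design to its sampled implementation. They give no information here, since there is no continuous-time solution to follow. To our knowledge, this question has not been addressed.

This paper computes the fast-sampling limit and uses it to give both positive and negative answers. Near a limit, each sample multiplies the command by a state-dependent factor. The command becomes exponentially large in $1/h$, and its logarithm acts as an integrator that is absent from the design. If the factor changes sign, the actuator jumps to the opposite limit and carries the integrator with it. When the limits are unequal, these jumps can feed energy into the network.

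Several tools have precedents. Limits of sample-and-hold solutions are used in [8], and hidden dynamics at switching surfaces are studied in [9]. Integrals of the logarithm of a multiplier govern delayed bifurcations of slowly swept maps [10]. One estimate below adapts the energy method for threshold networks [11]. The contributions are as follows.

- We derive the fast-sampling limit, up to a sign change of the multiplier, for any locally Lipschitz design realized by inverting this actuator (Theorem 1).
- We remove the interiority condition from the consensus theorem of [1] under fast sampling, for tracking gains in a window determined by the asymmetry and a small coupling gain (Theorem 2).
- For motions along a Laplacian eigenvector, we find the exact asymmetry above which small gains fail, and we show that any fixed gains fail at large asymmetry (Theorem 3). For rational ratios above a slightly larger threshold, failure at small gains is typical (Theorem 4).
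- We show that the hypotheses on the initial set cannot be dropped from the safety theorem of [1], even for symmetric limits (Theorem 5).

## II. Problem Formulation

We write $r^+=\max\{r,0\}$ and $\ln^+r=(\ln r)^+$. The vector of ones is $\mathbf 1$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

**Assumption 1.** The $N\ge2$ agents interact over a connected weighted undirected graph with Laplacian $L$.

As in [1], agent $i$ obeys

$$\dot x_i=u_i,\qquad \dot u_i=p_{1,i}\,\sigma_i(u_i)\,v_i-p_iu_i,\qquad u_i\in\mathcal U_i:=(\underline u_i,\overline u_i).\tag{1}$$

Here $\underline u_i<0<\overline u_i$ and $p_{1,i}>0$. We call $p_i>0$, denoted $p_{2,i}$ in [1], the *leak rate*. For an even integer $\gamma_i\ge2$,

$$\sigma_i(u)=1-(u/\overline u_i)^{\gamma_i}\quad(u\ge0),\qquad \sigma_i(u)=1-(u/\underline u_i)^{\gamma_i}\quad(u\le0).$$

Let $\mathcal U=\prod_i\mathcal U_i$. The *asymmetry* $a_i\ge1$ is the larger of $\overline u_i/|\underline u_i|$ and its reciprocal.

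Both controllers of [1] have the form

$$v_i=\frac{p_iu_i+f_i(\mathbf x,\mathbf u)}{p_{1,i}\sigma_i(u_i)},\qquad f_i=\dot\alpha_i-c_i(u_i-\alpha_i),\tag{2}$$

with tracking gains $c_i>0$. They therefore impose $\dot u_i=f_i$. The *consensus law* uses $\boldsymbol\alpha=-kL\mathbf x$ with coupling gain $k>0$, which gives

$$\mathbf f=-(\Gamma+kL)\mathbf u-k\Gamma L\mathbf x,\qquad \Gamma=\operatorname{diag}\{c_i\}.\tag{3}$$

For a fixed corridor $(0,X)$ and a constant reference $x^\star$, the *safe law* uses

$$\alpha_i=-g(x_i)\big[k_z(L\mathbf z)_i+\kappa(z_i-z^\star)\big],\qquad z_i=\ln\frac{x_i}{X-x_i},\qquad g(x)=\frac{x(X-x)}X,\tag{4}$$

where $k_z,\kappa>0$ and $z^\star$ is the barrier coordinate of $x^\star$.

In the *sampled loop*, (2) is evaluated at $t_n=nh$ and held on $[t_n,t_{n+1})$. For constant $v_i$, the vector field (1) points inward at both limits. Sampled solutions of the consensus law are thus complete, remain in $\mathbb R^N\times\mathcal U$, and depend continuously on the initial state.

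**Definition 1.** Given gains achieve *consensus under fast sampling* on $\mathcal I\subseteq\mathbb R^N\times\mathcal U$ if the following holds. For every compact $\mathcal K\subseteq\mathcal I$ there is $h_0>0$ such that, for $h<h_0$, all sampled solutions from $\mathcal K$ have bounded signals and satisfy $\Pi\mathbf x(t)\to\mathbf 0$.

**Problem 1.** Determine when fixed gains achieve consensus under fast sampling, and whether the sampled safe law protects the corridor from every admissible initial state.

**Remark 1.** No fixed gains work on all of $\mathbb R^N\times\mathcal U$ in continuous time. The system $\dot{\mathbf x}=\mathbf u$, $\dot{\mathbf u}=\mathbf f$ is linear, so scaling up any initial disagreement from rest forces $\mathbf u$ out of $\mathcal U$.

## III. Main Results

We first examine one agent and drop its index. A subscript $n$ denotes the value at $t_n$, and $\Delta$ denotes the increment over step $n$. Define

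$$V_n=p_1v_n,\qquad G=\frac{pu}{\sigma(u)},\qquad m=1+\frac f{pu}\quad(u\ne0).$$

We call $m$ the *multiplier*, because $V_n=m_nG_n$. Since $-u\sigma'=\gamma(1-\sigma)$, equation (1) becomes

$$\dot G=\mu\,(V_n-G),\qquad \mu=p\,\frac{\sigma+\gamma(1-\sigma)}{\sigma}.\tag{5}$$

The quantities $\mu$, $1/\sigma$, $1+|G|$ and $1/\operatorname{dist}(u,\partial\mathcal U)$ agree up to constant factors. Also $V_n-G_n=f_n/\sigma(u_n)$, so during a step $G$ and $u$ move monotonically in the direction of $f_n$. Integrating (5) and differentiating (1) give

$$\frac{G_{n+1}}{G_n}=1+\vartheta_n(m_n-1),\qquad \vartheta_n=1-\exp\Big(-\int_{t_n}^{t_{n+1}}\mu\,dt\Big),\tag{6}$$

$$\dot u(t)=f_n\exp\int_{t_n}^t\big(V_n\sigma'(u)-p\big)\,dt'.\tag{7}$$

Define the *windup* $W$ and the *extended input* $w$ by

$$W=h\ln^+(h^2|G|),\qquad w=u+W\operatorname{sgn}u.$$

A step is *free* if $|G_n|\le h^{-3/4}$. It is *wound* if $m_n>0$ and $|G_n|,|G_{n+1}|\ge h^{-2}$. All other steps are *transitional*.

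**Lemma 1.** *Fix $M,\delta>0$ and suppose $|f_n|\le M$. For small $h$, the following hold with uniform constants.*

1. *A free step has $\Delta u=hf_n(1+O(h^{1/4}))$ and $W_n=W_{n+1}=0$.*
2. *Any other step with $m_n>0$ has $|\Delta u|\le h|f_n|$ and $|\Delta W|\le h|\ln m_n|$.*
3. *In a wound step, $u$ stays within $O(h^2)$ of a limit and $\Delta W=h\ln(m_n+O(h))$.*
4. *Every step has $\Delta W\le Ch$.*
5. *A run of consecutive steps with $f_n\ge\delta$ throughout, or $f_n\le-\delta$ throughout, contains $O(h^{-1/4})$ transitional steps.*

*Proof.* In a free step $V_n=O(h^{-3/4})$, so item 1 follows from (7). If $m_n>0$, then $V_n\sigma'(u)\le0$ during the step, and $G_{n+1}/G_n$ lies between $1$ and $m_n$. This gives item 2. In a wound step $1-\vartheta_n\le e^{-1/(Ch)}$, which gives item 3. Item 4 follows from (6), because $m_n$ is bounded on steps that are not free.

For item 5, note that $G$ is monotone along the run. If $m_n\le0$, then $\frac d{dt}|G|\le-G^2/C$ until $G$ vanishes. Such a step either changes the sign of $G$ or ends with $|G|\le C/h$. Hence a transitional step that starts in one of the half-lines $\pm G\ge h^{-2}$ leaves that half-line. This happens at most once in the run.

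The remaining transitional steps have $h^{-3/4}<|G_n|<h^{-2}$. Either $G_{n+1}/G_n\le1/2$, or $|G|\ge|G_n|/2$ during the whole step. In both cases, (6) and $|m_n-1|\ge\delta/C$ yield

$$|\Delta G|\ge C^{-1}|G_n|\min\{1,h|G_n|\}.$$

Thus $O(1+2^{-j}/h)$ of these steps start with $2^j\le|G_n|<2^{j+1}$. Summing over $j$ proves item 5. ∎

**Lemma 2.** *Let $h$ be small and $|V_n|\ge\max\{h^{-2},|G_n|^{1/2}\}$. Let $\hat u$ be the limit with the sign of $V_n$. Then*

$$|G_{n+1}-V_n|\le1,\qquad |\Delta x-h\hat u|\le|V_n|^{-1/2}.$$

*Proof.* Suppose $V=V_n>0$, the other case being symmetric. While $G\le V/2$, (5) gives $\dot G\ge(1+|G|)V/C$. Hence $G\ge V/2$ after a time $O(V^{-1}\ln V)\le h/2$. From then on $\mu\ge V/C$ and $|u-\hat u|=O(1/V)$. It follows that $|G_{n+1}-V|\le2V^2e^{-\sqrt V/(2C)}$ and $|\Delta x-h\hat u|=O(V^{-1}\ln V)$. ∎

**Lemma 3.** *For the consensus law, there is a neighborhood of $(\Pi\mathbf x,\mathbf u)=\mathbf 0$ from which, for all small $h$, sampled solutions reach consensus with bounded signals.*

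*Proof.* Let $\mathbf y=(\Pi\mathbf x,\mathbf u)$. Near zero, (7) gives $\mathbf y_{n+1}=(I+h\mathcal A)\mathbf y_n+O(h^2\|\mathbf y_n\|)$. The matrix $\mathcal A$ has eigenvalues $-c_i$ and $-k\lambda$, where $\lambda$ ranges over the nonzero eigenvalues of $L$. A quadratic Lyapunov function for $\mathcal A$ gives exponential decay, uniformly in small $h$. Then $\mathbf u$ is integrable, so $\mathbf x$ is bounded. ∎

Let $\operatorname{sat}_i$ be the projection onto $[\underline u_i,\overline u_i]$. The *limit system* is

$$\dot x_i=u_i=\operatorname{sat}_i(w_i),\qquad \dot w_i=\begin{cases}f_i,&w_i\in\mathcal U_i,\\ \operatorname{sgn}(w_i)\ln m_i,&w_i\notin\mathcal U_i,\end{cases}\tag{8}$$

with windup $W_i=|w_i-u_i|$. A state $(\mathbf x,\mathbf u)$ is *regular* if $m_i>0$ whenever $u_i$ is at a limit. A solution of (8) is *transversal* if $f_i\neq0$ whenever $w_i\in\partial\mathcal U_i$.

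**Theorem 1.** *Let $\mathbf f$ in (2) be any locally Lipschitz function, defined up to the input limits, and let $h\to0$ along a sequence.*

1. *Suppose the sampled solutions stay on $[0,T]$ in a compact set of regular states, with bounded initial windup. Then a subsequence of $(\mathbf x,\mathbf w)$ converges uniformly to a Lipschitz function satisfying (8) almost everywhere.*
2. *Suppose a solution of (8) is regular and transversal on $[0,T]$. Then it is the uniform limit of any sampled solutions whose initial values $(\mathbf x,\mathbf w)$ converge to its own.*

*Proof.* On the compact set, steps that are not free have multipliers bounded away from zero. By Lemma 1, all increments of $(\mathbf x,\mathbf w)$ are $O(h)$. The Arzelà–Ascoli argument gives a Lipschitz limit along a subsequence.

If $w_i(t)\in\mathcal U_i$ in the limit, all nearby steps of agent $i$ are free. If $w_i(t)$ lies outside the closure of $\mathcal U_i$, they are wound. Lemma 1 gives (8) in both cases.

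On the remaining set of times, $w_i\in\partial\mathcal U_i$, so $\dot w_i=0$ almost everywhere. Suppose $f_i\ne0$ at a time in this set. By item 5 of Lemma 1, all but $O(h^{-1/4})$ nearby steps are free or wound. Each of those moves $w_i$ by at least $h/C$ in the direction of $f_i$. Such a time is therefore isolated in the set. Thus $f_i=\ln m_i=0$ almost everywhere on the set, which proves item 1.

At a transversal contact, both branches of (8) have the sign of $f_i$, so every solution crosses in the same direction. Between contacts the equation is locally Lipschitz. The solution in item 2 is therefore unique. Apply item 1 up to the first exit from a compact regular neighborhood of this solution. Every subsequential limit coincides with the solution, so no exit occurs for small $h$. ∎

**Remark 2.** If a transversal solution reaches a limit, then $m_i>1$ on arrival and $W_i$ becomes positive. The peak command is then at least $e^{\beta/h}$ for some $\beta>0$. The input remains at the limit after $f_i$ starts to point inward, and this delay does not vanish with $h$.

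We now give the positive result. Define

$$\phi(m)=m\ln m-m,\qquad \ell(a)=\frac{a^2\ln a^2}{a^2-1},\qquad \bar\rho(a)=\ell(a)e^{1-\ell(a)}\in(0,1],$$

with $\phi(0)=0$ and $\ell(1)=1$. The function $\phi$ is convex, with minimum $\phi(1)=-1$ and $\phi(e)=0$.

**Theorem 2.** *Let Assumption 1 hold, and suppose that*

$$0<1-c_i/p_i<\bar\rho(a_i)\qquad\text{for all } i.\tag{9}$$

*There is $k_0>0$, depending only on the graph, the actuators and the $c_i$, such that every $k\in(0,k_0)$ achieves consensus under fast sampling on $\mathbb R^N\times\mathcal U$.*

*Proof.* Put $\mathbf F=-k\Gamma L\mathbf x$ and $\mathbf d=-kL\mathbf u$, so that $f_i=F_i+d_i-c_iu_i$. Constants $C_0$ depend only on the graph, the actuators and the $c_i$. We assume $k\le1$, and we note that $\|\mathbf d\|\le C_0k\|\mathbf u\|$ and $\|\Delta\mathbf F\|\le C_0kh$.

Fix a compact set $\mathcal K$ and a horizon $T$. Since $\mathbf u$ is bounded, $\mathbf f$ is bounded on $[0,T]$. The $O(\cdot)$ terms may depend on $\mathcal K$ and $T$, and sums run over $t_n\le T$.

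*Step 1: variation of the input.* For small $k$, the matrix $A=\operatorname{diag}\{p_i-c_i\}-kL$ is positive definite. The vector $\mathbf r=A\mathbf u+\mathbf F$ has entries $p_iu_i+f_i$, which have the signs of the commands. Hence (1) gives $\mathbf r_n^\top\Delta\mathbf u\ge-O(h)$, and

$$\Delta\big(\tfrac12\mathbf u^\top A\mathbf u+\mathbf F^\top\mathbf u\big)\ge\tfrac12\Delta\mathbf u^\top A\,\Delta\mathbf u-O(h).$$

Summing gives $\sum\|\Delta\mathbf u\|^2=O(1)$. By the Cauchy–Schwarz inequality,

$$\sum\|\Delta\mathbf u\|+\sum\|\Delta\mathbf f\|=O(h^{-1/2}).\tag{10}$$

For fixed $\delta>0$, the samples with $|f_i|>2\delta$ are therefore covered by $O(h^{-1/2})$ runs of the kind in Lemma 1. Only $O(h^{-3/4})$ transitional steps have $|f_i|>2\delta$. We call them *exceptional*.

*Step 2: a storage function.* Drop the agent index. Let $\rho=1-c/p$ and $\nu=p(\bar\rho-\rho)\in(0,c]$, and set $\theta=e^{1-\ell}\max\{\overline u^2,\underline u^2\}$.

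At the two limits $\hat u$, the ratio $\theta/\hat u^2$ equals $e^{1-\ell}$ and $a^2e^{1-\ell}$. By the definition of $\ell$, $\phi$ takes the value $-\bar\rho$ at both numbers. Since $\max_{m>0}(b\ln m-m)=\phi(b)$, both limits satisfy

$$\theta\ln m\le\hat u^2(m-\bar\rho)\qquad\text{for all }m>0.\tag{11}$$

Define

$$S=\tfrac12u^2+p\theta W+B(u,F),\qquad B(u,F)=\beta u^2(-F\operatorname{sgn}u)^+,$$

where $\beta$ is chosen below and depends only on the actuator and $c$. We claim that

$$\Delta S\le hu_n(F_n+d_n)-\tfrac12h\nu u_n^2+C_0kh\|\mathbf u_n\|^2+R_n,\qquad \sum|R_n|=o(1).\tag{12}$$

The change of $F$ contributes at most $C_0khu_n^2+O(h|\Delta u|)$ to $\Delta B$. By (10) this is acceptable, so we may hold $F=F_n$ fixed.

Consider a step that is free or has $m_n>0$. Then $|\Delta u|\le2h|f_n|$. The first-order change of $B$ is positive only if $u_nF_n<0<u_nf_n$, which forces $|F_n|+|f_n|\le|d_n|$. Hence $\Delta B\le C_0kh\|\mathbf u_n\|^2+O(h^2)$. The first two terms of $S$ change as follows.

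- In a free step, the change is $hu_n(F_n+d_n)-hcu_n^2+O(h^{5/4})$.
- In a wound step, use (11) and the identity $pu^2(m-\rho)=u(F+d)$. The change is at most $hu_n(F_n+d_n)-h\nu u_n^2+O(h^2)$.
- In a transitional step with $|f_n|\le2\delta$, the multiplier is close to $1$ and the change is at most $C_0h\delta$. The first two terms on the right of (12) sum to at least $h(cu_n^2/2-C_0\delta)$. Since $u_n$ is near a limit, this suffices for small $\delta$.

For the exceptional steps it is enough to show $\Delta S\le O(h)$. The windup term satisfies this by Lemma 1, and so do the other terms when $m_n>0$.

Let $m_n\le0$. For small $k$ we have $F_n\operatorname{sgn}u_n\le-\rho p|u_n|/2$, and $u$ moves toward the opposite limit. If $u$ keeps its sign, both $u^2$ and $B$ decrease. Otherwise $B$ falls from at least $\beta\rho p|u_n|^3/2$ to zero. For large $\beta$, this exceeds any possible increase of $u^2/2$. This proves (12).

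*Step 3: convergence.* Let $\mathcal E=\frac k2\mathbf x^\top L\mathbf x+\sum_iS_i/c_i\ge0$. The increment of the first term is $-h\sum_iu_iF_i/c_i+O(h^2+h\|\Delta\mathbf u\|)$. Let $\nu_0=\min_i\nu_i/(4c_i)$, and choose $k_0$ so that the terms $C_0k$ total at most $\nu_0$. For small $h$, (10) and (12) give

$$\mathcal E_n+\nu_0h\sum_{j<n}\|\mathbf u_j\|^2\le\mathcal E_0+1,\qquad t_n\le T.\tag{13}$$

In particular, $\mathbf f$ has a bound that does not depend on $T$.

Choose $\eta>0$ so that $\|\mathbf u\|,\|\mathbf f\|\le\eta$ places the state in the neighborhood of Lemma 3. Suppose no sample in $[0,T]$ satisfies these bounds. Fix a small $\tau>0$, independent of $T$, and put $\eta'=\eta\tau/8$.

If $\|\mathbf u_n\|\le\eta'$, then $\|\mathbf f_n\|>\eta$. During the next $\tau$ time units all steps are free and $\mathbf f$ changes by at most $C\tau$. Hence $\|\mathbf u\|\ge\eta'$ on $[t_n+\tau/2,t_n+\tau]$. Every window of length $2\tau$ thus contains a stretch of length $\tau/2$ whose samples satisfy $\|\mathbf u_j\|\ge\eta'$. For large $T$ this contradicts (13). Lemma 3 completes the proof. ∎

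**Remark 3.** For symmetric limits, (9) reads $0<c_i<p_i$. For asymmetric limits it imposes a positive lower bound on the tracking gain. The next results show that such a bound is needed once the asymmetry is large enough.

**Assumption 2.** The agents share $p$, $\gamma$ and $c$. There are $a\ge1$ and an eigenvector $L\mathbf q=\lambda\mathbf q$, with $\lambda>0$, such that $\mathcal U_i=q_i\cdot(-1,a)$ whenever $q_i\ne0$.

On every graph, this assumption can be met with all asymmetries equal to $a$. The set

$$\mathcal M=\{(\bar x\mathbf 1+\xi\mathbf q,\;u\mathbf q):\ \bar x,\xi\in\mathbb R,\ -1<u<a\}$$

is invariant for the sampled loop, because $\sigma_i(q_iu)$ does not depend on $i$ when $q_i\ne0$. For two agents with $\mathcal U_2=-\mathcal U_1$, the set $\mathcal M$ contains every state of rest.

Put

$$\rho=1-\frac{c+k\lambda}p,\qquad \epsilon=\frac{ck\lambda}p,\qquad s=\epsilon\xi.$$

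Note that $\epsilon/p\le(1-\rho)^2/4$. The motion in $\mathcal M$ is that of one agent with limits $-1$ and $a$, for which

$$\dot s=\epsilon u,\qquad f=-p\big((1-\rho)u+s\big),\qquad m=\rho-s/u.\tag{14}$$

Let $Z=\epsilon W$. While a solution of (8) stays at a limit,

$$\dot m=-\epsilon,\qquad Z+\phi(m)\ \text{is constant}.\tag{15}$$

The multiplier vanishes at the *lower corner* $(s,u)=(-\rho,-1)$ and the *upper corner* $(\rho a,a)$. By (15), a solution that arrives at a limit with $Z=0$ and multiplier $m_0>0$ stays there until the corner exactly when $m_0\ge e$. It then has $Z=\phi(m_0)$ at the corner.

A jump from the lower corner to $u=a$ produces the multiplier $M_+=\rho(1+1/a)$. A jump from the upper corner to $u=-1$ produces $M_-=\rho(1+a)$.

**Lemma 4.** *Let Assumption 2 hold and $0<w_1<w_2$. Suppose that, for each $w\in[w_1,w_2]$, the solution of (8) from $s=-\rho$ with extended input $w$ is regular and transversal until it reaches the lower corner. Suppose it arrives there with $W>(w_2-a)^+$, and that the arrival times for $w_1$ and $w_2$ differ. Then some compact interval $I_0$ contains, for every small $h$, a value $s(0)$ whose sampled solution from rest does not reach consensus.*

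*Proof.* Put $W_*=(w_2-a)^+$. By continuity, the arrival windup is at least $W_*+3\beta$ for some $\beta>0$.

Take $I_0=[D,D+1]$ with $D$ large. Solutions of (8) from rest in $I_0$ reach $u=-1$ in time $O(1/D)$, with multiplier $\rho+s(0)+O(1/D)$. They too arrive at the lower corner with $W\ge W_*+3\beta$, and the arrival times for the two endpoints differ.

Call a compact interval $I\subseteq I_0$ *good at step $n$* if its sampled solutions satisfy $|s_n+\rho|\le\epsilon(1+a)h$ and their values $w_n$ fill exactly $[w_1,w_2]$. We show that $I_0$, and every good interval, contains an interval that is good at a later step.

Fix a small $\delta>0$. By Theorem 1 and compactness, for small $h$ all these sampled solutions follow their limits until the final descent crosses $s=-\rho+\delta$. The required bound on $h$ is the same at every stage. At the crossing time $\tau$ we have $u<0$ and $W\ge W_*+5\beta/2$.

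The time $\tau_c=\tau+\delta/\epsilon$ is continuous on the interval, and its range has length bounded below independently of $h$. We can therefore choose an index $n'$ and a subinterval on which $\tau_c$ fills exactly $[t_{n'}-h/4,\,t_{n'}+h/4]$.

As long as $u<0$ and $W\ge\beta$, we have $u=-1+O(e^{-\beta/h})$, and hence

$$m_j=\epsilon(\tau_c-t_j)+O(e^{-\beta/h}).$$

For $j<n'$ this is at least $\epsilon h(n'-j)/2$. By Lemma 1, the loss of windup from $\tau$ to $t_{n'}$ is at most $\sum h|\ln m_j|=O(\delta\ln(1/\delta))\le\beta/2$. Induction on $j$ thus gives $u_{n'}<0$ and $W_{n'}\ge W_*+2\beta$.

Where $\tau_c=t_{n'}+h/4$, the multiplier $m_{n'}$ is positive, so $w_{n'+1}<0$. Where $\tau_c=t_{n'}-h/4$, it is approximately $-\epsilon h/4$. There Lemma 2 gives $u_{n'+1}>0$ and $W_{n'+1}=W_{n'}-o(1)$, so $w_{n'+1}>w_2$. Throughout the subinterval, $|s_{n'+1}+\rho|\le\epsilon(1+a)h$. The intermediate value theorem provides an interval that is good at step $n'+1$.

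The nested intervals obtained in this way have a common point. Its solution visits both $s=-\rho+\delta$ and $s=-\rho+O(h)$ infinitely often, so $s$ does not converge. ∎

To state the threshold, define

$$H(a,m)=\phi(1+a-am)+\phi(1+1/a)-\phi(m),\qquad a\ge1,\quad 0\le m\le1.$$

This function is convex in $a$. Since $H(1,\cdot)$ is increasing, $H(1,m)\le\phi(2)<0$. Also $H(4,0)>0$. There is thus a unique $a_c\in(1,4)$ with

$$\max_{0\le m\le1}H(a_c,m)=0,\tag{16}$$

and the maximum is positive exactly when $a>a_c$. Numerically, $a_c\approx2.4989$.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

1. *If $a\le a_c$, all gains with $c+k\lambda<p$ achieve consensus under fast sampling on $\mathcal M$.*
2. *If $a>a_c$, there is $\delta_a>0$ such that no gains with $c+k\lambda<\delta_ap$ do so.*
3. *Any given gains $c,k>0$ fail to do so for all sufficiently large $a$.*

*In items 2 and 3, a fixed compact set of states of rest contains a state that does not reach consensus, for every small $h$.*

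*Proof of item 1.* Here $0<\rho<1$. Suppose consensus fails along a sequence $h\to0$ with initial states in a compact subset of $\mathcal M$. We construct a subsequential limit on $[0,\infty)$ and show that it tends to the origin. This contradicts Lemma 3.

*Step 1: continuation through corners.* Theorem 1 and a diagonal argument give a limit for as long as it remains regular. Near an irregular state $f$ points inward, so such a state cannot be approached from $-1<u<a$. Regularity can therefore be lost only by moving along a limit into a corner.

Suppose the upper corner is reached at time $\tau$. The lower corner is treated in the same way. Put $\delta=\rho/(4\epsilon a)$. On $[\tau,\tau+\delta]$ the sampled value of $s$ stays positive. Thus $f<0$ whenever $u\ge0$, while steps starting at $u<0$ have $m\ge\rho$ and $\Delta u=O(h)$.

Consequently, if $u(t)\ge a/2$ at some time $t$ in this interval, then $u\ge a/2$ on $[\tau,t]$. In that case $s>\rho a$ from time $\tau+o(1)$ on, so the command is negative and $\dot u\le-pa/2$. Hence

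$$u(t)\le\max\{a/2,\ a-pa(t-\tau)/2\}+o(1).$$

On compact subintervals of $(\tau,\tau+\delta]$, the sampled solutions therefore stay in compact regular sets, and Theorem 1 applies again. The new limit has bounded derivative, so it has a right limit at $\tau$.

Thus the limit may jump at a corner. The value of $s$ is unchanged, and $Z$ does not increase, by item 4 of Lemma 1. After the jump $Z=0$, unless $u$ has moved to the opposite limit. Corners are at least $\delta$ apart in time, so the construction extends to $[0,\infty)$.

*Step 2: energy between corners.* Let $E=s^2+(\epsilon/p)u^2+2u^2Z$. From (8), (14) and $\ln m\le m-1$,

$$\dot E\le-2\epsilon(1-\rho)u^2\tag{17}$$

between corners.

After a corner there are two possibilities. The solution may travel along the opposite limit, with $Z>0$, directly to the other corner. Otherwise it has a *release*, meaning a first time at which $Z=0$, possibly immediately after the jump. At a release $s\in[-\rho,\rho a]$.

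Suppose a release with $|s|=\varsigma$ is followed by another corner. The final stretch along a limit then begins with $Z=0$ and a multiplier $m_0\ge e$. By (17), $|s|\le\varsigma+a(1-\rho)/2$ at that moment. At the upper limit this would give $m_0\le2\rho+(1-\rho)/2<e$. The next corner is therefore the lower one, and

$$e\le m_0\le\rho+\varsigma+a(1-\rho)/2.\tag{18}$$

Since $a<4$, (18) is impossible when $\varsigma\le\rho$.

*Step 3: there are finitely many corners.* Consider two successive visits to the lower corner, with arrival values $Z$ and $Z'$. The first jump must land on $u=a$ with positive windup, since otherwise there is a release with $\varsigma=\rho$. Let $m\ge0$ be the multiplier when this upper stretch ends. By (15),

$$Z\ge\phi(m)-\phi(M_+).$$

Suppose a release occurs between the two visits. If $m>0$, it occurs at $s=a(\rho-m)$, which must exceed $\rho$. If $m=0$, it occurs after the upper corner. In both cases $m<1$ and $\varsigma\le a(\rho-m)$, so (18) gives

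$$e\le m_0\le1+a-am-(1-\rho)(1+a/2).$$

We have $Z'=\phi(m_0)$, and $\phi'\ge1$ on $[e,\infty)$. Convexity also gives $\phi(M_+)\le\rho\,\phi(1+1/a)\le\phi(1+1/a)+1-\rho$. Combining these facts,

$$Z'-Z\le H(a,m)-(1-\rho)a/2\le-(1-\rho)a/2.$$

If no release occurs, then

$$Z'-Z\le\phi(M_+)+\phi(M_-)\le\rho H(a,0)<0.$$

The last inequality is strict because $\max_mH(a,m)\le0$ and $\partial_mH\to+\infty$ as $m\to0$.

The nonnegative arrival value thus decreases by a fixed amount at each visit, so the lower corner is visited finitely often. By Step 2, two upper corners cannot be consecutive.

After the last corner, (17) shows that $s$ is bounded and $u$ is square integrable. Since $u$ is Lipschitz, $u\to0$. The solution eventually obeys the stable linear system (14) and tends to the origin.

*Proof of item 2.* Choose $m_*\in(0,1)$ with $H(a,m_*)>0$, and put $y=a(1-m_*)$. If $y\le1$, then $H(a,m_*)\le2\phi(2)+1<0$. Hence $y>1$, and

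$$\phi(m_*)>\phi(1-1/a)>\phi(1+1/a).$$

By continuity, there is a short closed interval $J$ around $m_*$ on which $a(1-m)>1$ and

$$\phi(1+a-am)>\phi(m')-\phi(1+1/a)>0\qquad\text{for all }m,m'\in J.\tag{19}$$

Now let $\rho\to1$, so that $\epsilon/p\to0$. For $m\in J$, start (8) at $s=-\rho$ and $u=a$, with $Z=\phi(m)-\phi(M_+)>0$. By (15), the solution leaves the upper limit with multiplier $m$, at $s=a(\rho-m)$.

It then has $f\le-p/2$ and reaches $u=-1$ within time $2(1+a)/p$. During this time $s$ changes by $O(\epsilon/p)$, so the new multiplier is $1+a-am+o(1)$. The solution reaches the lower corner with $Z=\phi(1+a-am)+o(1)$. By (19), this exceeds every starting value in the family.

The arrival time $\mathcal T$ satisfies

$$\epsilon\mathcal T=2+a+1/a-(1+a)m+o(1),$$

so it differs at the two ends of $J$. Lemma 4 applies.

*Proof of item 3.* The linear system (14) started at $(s,u)=(0,1)$ is stable, so $u$ has a first zero. At that time $s=s_*>0$ and $\dot u<0$, and before it $u\le1$.

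Let $U_0$ be large and $U\in[U_0,2U_0]$. By scaling, the linear solution from $(-\rho,U)$ stays below $3U_0$ until it crosses $u=-1$. The crossing is transversal, takes bounded time, and has multiplier $m_0=(s_*+o(1))U>e$.

For $a>3U_0$, the corresponding solution of (8) reaches the lower corner with positive windup after a further time $m_0/\epsilon$. Lemma 4 applies with $[w_1,w_2]=[U_0,2U_0]$. ∎

The initial states produced by Lemma 4 may form a null set. At slightly larger asymmetry, failure becomes typical. Define

$$\rho^*(a)=\frac{e\,a^{1/(1+a)}}{1+a}.$$

Direct calculation gives

$$\phi(M_+)+\phi(M_-)=(M_++M_-)\ln\frac{\rho}{\rho^*(a)}.\tag{20}$$

In particular, $\rho^*(a)<1$ exactly when $H(a,0)>0$, that is, when $a>a^*\approx2.5367$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $a$ rational and $\rho>\rho^*(a)$. There is $D_0$ with the following property. For every compact interval $I\subset(D_0,\infty)$ and every small $h$, all $s(0)\in I$ outside a set of measure $O(h)$ give sampled solutions from rest with*

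$$\liminf_{t\to\infty}s=-\rho+O(h),\qquad \limsup_{t\to\infty}s=\rho a+O(h),$$

$$\liminf_{n\to\infty}\|\mathbf v(t_n)\|^{1/n}=\frac{\rho}{\rho^*(a)}+o(1)>1.$$

*Proof.* Put $T_0=1/(4(p+\epsilon))$ and $n_0=\lfloor T_0/h\rfloor$. Choose $D_0$ so large that $f<0$ on $[0,T_0]$, the limit solution reaches $u=-1$ before $T_0/2$, and its multiplier at $T_0$ satisfies $\phi(m)\ge4$. By Theorem 1, $W_{n_0}$ is bounded away from zero, uniformly on $I$.

We first control $s_{n_0}$ as a function of $s(0)$. During a step,

$$\dot u=r\,\sigma(u)/\sigma(u_n)-pu,\qquad r=p(\rho u_n-s_n).$$

Before $n_0$ we have $r<0$ and $u\le u_n\le0$. At fixed $r$, the derivative $\chi=\partial u/\partial u_n$ satisfies

$$\dot\chi=-\big(|V_n\sigma'(u)|+p\big)\chi+|V_n\sigma'(u_n)|\,\frac{\sigma(u)}{\sigma(u_n)}.$$

Since $|\sigma'(u)|\ge|\sigma'(u_n)|$ and $\sigma(u)\le\sigma(u_n)$, we get $0\le\chi\le1$. Similarly, $0\le\partial u/\partial r\le h$.

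Let primes denote derivatives with respect to $s(0)$. The sum $|u_n'|+|s_n'|$ grows by a factor at most $(1+ph)(1+\epsilon h)$ per step, so it stays below $e^{1/4}$. It follows that $|s_{n_0}'-1|\le1/2$.

Let $b$ be the denominator of $a$, and let $\Lambda=(\epsilon h/b)\mathbb Z$. Discard the initial values for which $s_{n_0}$ is within $h^2$ of $\{-\rho,\rho a\}+\Lambda$. They have measure $O(h)$.

For the remaining values, we prove by induction on $n\ge n_0$ that

$$W_n\ge\beta t_n,\qquad \operatorname{dist}(s_n,\,s_{n_0}+\Lambda)\le h^2/2,\tag{21}$$

where $\beta>0$ is small and independent of $h$. While (21) holds, $|G_n|\ge e^{\beta n}$ and $|m_n|\ge h^2/(3a)$. Lemma 2 then gives

$$G_{n+1}=m_nG_n+O(1),\qquad \Delta s=\epsilon h\hat u+O(e^{-\beta n/4}),$$

where $\hat u$ is the limit with the sign of the command. Both possible values of $\epsilon h\hat u$ lie in $\Lambda$, and the errors in $s$ sum to $o(h^2)$. This preserves the second part of (21).

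The input thus stays near one limit until the first negative multiplier, and then moves to the other. On each passage, the multipliers decrease in steps of $\epsilon h$, up to negligible errors. After the first passage they start at $M_\pm+O(h)$. Since none is smaller than $h^2/(3a)$ in modulus, the partial sums of $\epsilon h\ln|m_n|$ on a passage equal the corresponding integrals of $\ln m$ up to $O(h\ln(1/h))$.

Consequently, $Z$ stays bounded away from zero during the first passage and ends it above $3$. It falls by at most $1+o(1)$ within any later passage. By (20), each full cycle adds $(M_++M_-)\ln(\rho/\rho^*)+o(1)>0$ to $Z$, and the cycle lasts $(M_++M_-)/\epsilon+O(h)$.

These bounds preserve the first part of (21) for small $\beta$. The switching rule gives the stated range of $s$. Dividing the gain in $\ln|G|$ per cycle by the number of samples per cycle gives the growth rate. ∎

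We finally turn to the safe law.

**Theorem 5.** *Let Assumption 1 hold. Suppose the agents are identical, with arbitrary limits and $c+\kappa<p$. For every sufficiently large $X$ there is a constant reference $x^\star\in(0,X)$ with the following property. For every small $h$, agents that start at rest at $X/2$ under the sampled safe law reach the wall $x=X$ with speed $\overline u-o(1)$.*

*Proof.* The agents move identically, so the coupling terms vanish. From (2) and (4),

$$f=-(c+\kappa)u+\kappa(z^\star-z)\big(ug'(x)+cg(x)\big).\tag{22}$$

The function $\overline ug'+cg$ decreases on $[X/2,X]$ from a positive value to $-\overline u$. Let $x^\star$ be its zero. At $u=\overline u$, the product in (22) is then nonnegative. Hence $m\ge m_{\min}:=1-(c+\kappa)/p>0$ on $[X/2,X)$.

Put $y=X-x$ and $y^\star=X-x^\star$. Since $g\ge y/2$ and $|g'|\le1$, we have $y^\star\le2\overline u/c$. Moreover, $z^\star-z\ge\ln(y/y^\star)$ for $y\ge y^\star$. There is therefore a constant $y_0$, independent of $X$, such that

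$$f\ge(e-1)p\overline u\qquad\text{for } y_0\le y\le X/2,\quad 0\le u\le\overline u.$$

For large $X$, the solution of (8) from rest reaches $u=\overline u$ within time $1/p$. It then has $\dot W\ge1$ until $y=y_0$, and $\dot W\ge\ln m_{\min}$ for the remaining time $y_0/\overline u$. Its windup thus stays positive all the way to the wall.

Since $z\to\infty$ at the wall, (22) gives $y_1>0$ such that $f>0$ whenever $0<y\le y_1$ and $u\ge\overline u/2$. By Theorem 1, the sampled solution reaches $y=y_1/2$ with $u=\overline u-o(1)$. From then on $u$ increases at every step, until the wall is reached. ∎

**Remark 4.** Without input limits and sampling, the same trajectory is safe. Indeed, $u-\alpha$ starts negative and keeps its sign, so $x$ never passes $x^\star$.

**Remark 5.** Theorems 3–5 do not contradict [1], whose guarantees concern continuous time and initial sets that satisfy the interiority condition. They concern the laws (2)–(4), with exact measurements and unclipped commands, and do not exclude other controllers. The constant $a_c$ is proved sharp only for motions in $\mathcal M$.

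## IV. Numerical Illustration

The following values come from the formulas above, not from simulation. With small $k$, Theorem 2 gives consensus when $0<1-c/p<\bar\rho(a)$. Theorem 4 gives divergence when $1-(c+k\lambda)/p>\rho^*(a)$.

| Asymmetry $a$ | 1 | 2 | 3 | 3.8 | 5 |
|---|---|---|---|---|---|
| $\bar\rho(a)$ | 1 | 0.791 | 0.567 | 0.443 | 0.319 |
| $\rho^*(a)$ | above 1 | above 1 | 0.894 | 0.748 | 0.592 |

The first actuator simulated in [1] has limits $(-1.25,\,4.75)$ and $p=0.7$, so $a=3.8$. Connect it by a unit edge to its mirror image, so that $\lambda=2$. Every $c\in(0.391,\,0.7)$, with small $k$, achieves consensus under fast sampling on the whole state space. By contrast, Theorem 4 applies whenever $c+2k<0.176$.

For example, $c=0.07$ and $k=0.035$ give $\rho=0.8$. For most large positive initial gaps and small $h$, the difference $x_1-x_2$ then oscillates forever between about $-286$ and $1086$. The commands grow on average by about $7\%$ per sample.

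## V. Conclusions

Sampling the inverse of a smooth saturating actuator creates a windup state that survives as the sampling period tends to zero. With tracking gains matched to the asymmetry and a small coupling gain, the sampled consensus law needs no interiority condition. Along a Laplacian eigenvector, all gains with $c+k\lambda<p$ succeed exactly when the asymmetry is at most $a_c\approx2.499$. The same windup can defeat the barrier-based law even with symmetric limits. The exact gain window for general network motions, and in particular whether small gains can fail for every asymmetry above one, remains open.
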